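\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NC}{\mathsf{N}_{\X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Which Scenario Games Have a Probably\\ Approximately Correct Nash Equilibrium?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noncooperative games in which the agents hedge against the worst of finitely many sampled realizations of a common uncertain cost. We ask when the number of samples needed for an equilibrium to withstand a new realization can be bounded \emph{a priori}, irrespective of the uncertain cost and of its distribution. We prove that in every potential game with $d$ decision variables, $O(d^3/\eps)$ samples, times a polylogarithmic confidence factor, suffice for some equilibrium to have risk at most $\eps$. No monotonicity, uniqueness, non-degeneracy or bound on the complexity of the costs is required. The same holds for the stationary points of arbitrary smooth non-convex min-max scenario programs. We then classify all games with analytic deterministic costs. If the game is monotone, a reliable equilibrium can be selected from the samples. If it is potential but not monotone, one exists but no selection rule is guaranteed to find it. In every other game, whatever the sample size, there is a strongly convex uncertain cost under which all equilibria have risk close to one.
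\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{ash} equilibria (NE) describe the operation of many systems with selfish users, and the costs of those users are seldom known exactly. Robust game theory lets each agent guard against the worst element of an uncertainty set \cite{AB}. When only data are available, that set can be replaced by the observed scenarios, as in the scenario approach to optimization \cite{CC,CG08}. For convex programs this approach bounds the risk of the solution in terms of the number of decision variables alone, however complicated the dependence on the uncertainty.

Fele and Margellos \cite{FM} brought certificates of this kind to games, in the language of probably approximately correct (PAC) learning. Their \emph{a priori} certificate requires monotonicity and non-degeneracy. That of Paccagnan and Campi \cite{PC} requires non-degeneracy and a unique solution for every multisample, and that of \cite{PFM} requires strong monotonicity. For non-convex problems the general theory is \emph{a posteriori} \cite{CGR,GC25,PCJ}. It depends on the size of a compression set, which may be the whole sample. \emph{A priori} bounds are known under a finite Vapnik--Chervonenkis (VC) dimension \cite{ATC}, or by exploiting special structure \cite{Gram,Gallo}. Conditions for a given algorithm to be PAC are examined in \cite{BJ}.

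In this paper we take the model of \cite{FM}, remove monotonicity, and determine which games still have a reliable equilibrium. Our contributions are the following.

1) We show that every potential game does, with a sample size polynomial in the dimension and linear in $1/\eps$ (Theorem~\ref{thm:pot}). The theorem also covers the stationary points of any continuously differentiable min-max scenario program. To our knowledge, no bound depending on the dimension alone was available for either problem.

2) We show that, for analytic deterministic costs, \emph{monotone games and potential games are the only ones with such a bound}. In all other games every equilibrium can overfit. The two classes differ in that only monotonicity allows the reliable equilibrium to be recognized without further data (Theorem~\ref{thm:class}).

3) We develop a proof technique that needs no compression map. The augmented game of \cite{FPS,FM} contains a coordinator who mixes the scenarios. We confine the coordinator to a simplicial complex made of samples without a reliable equilibrium, and use Morse theory to show that this complex must be sparse.

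Several ingredients are adapted from other areas. Arguing from the connectivity of induced subcomplexes goes back to \cite{AH,Mesh}. Lemma~\ref{lem:cone} uses the cone averaging of \cite{MW} and is close to the degree bounds of \cite{Lew}. The deletion process of Lemma~\ref{lem:int} resembles the collapses of \cite{Weg}, and the thinning in Proposition~\ref{prop:fin} was suggested by \cite{PPZ}. The monotone case is a variant of known results \cite{FM,PC,BHMZ} and is included for completeness.

Section~\ref{sec:setup} introduces the game and states the results. Section~\ref{sec:morse} contains the topological argument, and Section~\ref{sec:pot} derives the certificate from it. Section~\ref{sec:class} proves the classification, and Section~\ref{sec:concl} concludes.

\section{Scenario games beyond monotonicity}\label{sec:setup}

\subsection{Set-up}
Agent $i\in\{1,\ldots,N\}$ chooses $x_i\in\X_i\subset\R^n$. We write $\X=\X_1\times\cdots\times\X_N$ and
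\[
d=nN,\qquad D=d+1.
\]
The scenarios $\theta_1,\ldots,\theta_M$ are drawn independently from an unknown distribution $\PP$ on a set $\Theta$. Given the other strategies, agent $i$ minimizes
\begin{equation}\label{eq:J}
J_i(x)=f_i(x)+\max_{1\le m\le M}g(x,\theta_m)
\end{equation}
over $x_i\in\X_i$. We denote the set of NE by $\Omega$, the pseudo-gradient by $F=(\nabla_{x_i}f_i)_{i=1}^N$, and the normal cone of $\X$ by $\NC$.

\begin{assum}\label{as}
(i) Each $\X_i$ is nonempty, compact and convex.
(ii) The functions $f_i$ and $g(\cdot,\theta)$ are continuously differentiable on an open convex set $\mathcal O\supset\X$, and $g$ is measurable in $\theta$.
(iii) Each $f_i+g(\cdot,\theta)$ is convex in $x_i$ on $\X$.
\end{assum}

\begin{defn}
The game is \emph{monotone} if $(x-x')^\top(F(x)-F(x'))\ge0$ on $\X$. It is \emph{potential} \cite{MS} if $F=\nabla\varphi$ on $\mathcal O$ for some function $\varphi$, not necessarily convex. A point $x\in\X$ is a \emph{variational NE} if
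\begin{equation}\label{eq:VI}
0\in F(x)+\conv\{\nabla_xg(x,\theta_m):m\in I(x)\}+\NC(x),
\end{equation}
where $I(x)$ is the set of maximizers in \eqref{eq:J}. The set of such points is denoted by $\Omega_v$.
\end{defn}

These are the equilibria computed in \cite{FM}. They are the $x$-components of the solutions of a continuous variational inequality (VI) on the product of $\X$ with the coordinator's simplex, so $\Omega_v$ is nonempty and compact. Moreover $\Omega_v\subseteq\Omega$. Indeed, if $y$ collects the weights in \eqref{eq:VI}, then $x_i$ minimizes the convex function $f_i+\sum_my_mg(\cdot,\theta_m)$, which lies below $J_i$ and equals it at $x$.

\subsection{Problem statement}
Let $\Omega^+$ be the set of NE once a further scenario $\theta$ is added. For $x\in\Omega$ we use the two risks of \cite{FM}:
\begin{align*}
V(x)&=\PP\{\theta:x\notin\Omega^+\},\\
V_c(x)&=\PP\{\theta:g(x,\theta)>\textstyle\max_mg(x,\theta_m)\}.
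\end{align*}
A new scenario cannot lower the cost of a deviation, so $V\le V_c$. We prove upper bounds for $V_c$ on $\Omega_v$, and lower bounds for $V$ on all of $\Omega$, which is the stronger form in each case.

Given the deterministic costs, we ask whether some $M$ ensures, for all $g$ and $\PP$, that an equilibrium of risk at most $\eps$ exists with confidence $1-\beta$.\footnote{By Fatou's lemma, $V_c$ is lower semicontinuous jointly in $x$ and in the sampled functions. Hence the event $\min_{\Omega_v}V_c\le\eps$ is closed under uniform convergence on $\X$ of these functions and their gradients, and is measurable.} We also ask whether a \emph{selection rule}, that is, a mapping $\Phi$ assigning to each multisample one of its NE, can return it.

\subsection{Main results}
\subsubsection{A priori certificate for potential games}
Our first result answers the existence question whenever there is a potential.

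\begin{thm}\label{thm:pot}
Consider a potential game satisfying Assumption~\ref{as}. Fix $\eps,\beta\in(0,1)$ and let $R=\lceil\ln(2/\beta)\rceil$.

(i) If
\begin{equation}\label{eq:M}
M\ge\frac{60D^2R}{\eps}\big(2D+R\ln(330DR)\big),
\end{equation}
then
\[
\PP^M\{\exists x\in\Omega_v:V_c(x)\le\eps\}\ge1-\beta.
\]

(ii) For any $M$, with probability at least $1-4^De^{-\eps\lfloor M/2\rfloor/D}$, some set of at most $D$ of the scenarios defines a game having a variational NE with $V_c\le\eps$.
\end{thm}

The proof is given in Sections~\ref{sec:morse} and~\ref{sec:pot}. It does not use Assumption~\ref{as}(iii), whose only role is to make the solutions of \eqref{eq:VI} equilibria. Taking $N=1$ and $f_1=0$, we obtain that \emph{every} continuously differentiable program $\min_{x\in\X}\max_mg(x,\theta_m)$ has, under \eqref{eq:M} and with confidence $1-\beta$, a stationary point of risk at most $\eps$. Neither the VC dimension, nor smoothness constants, nor the number of stationary points enters the bound.

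The rate $1/\eps$ is already optimal for convex programs \cite{CG08}. Stationary points cannot be replaced by local minimizers (Remark~\ref{rem:min}). In a game nothing is lost by this, since saddle points of the potential are NE as well.

\subsubsection{Classification}
We now fix the deterministic costs and let the uncertain cost range over the continuously differentiable functions that are convex in $x$ on $\X$.

\begin{thm}\label{thm:class}
Let the sets $\X_i$ be compact and convex with nonempty interior. Let each $f_i$ be real analytic on $\mathcal O$ and convex in $x_i$.

(i) If the game is monotone, then for all such $g$ and all $\PP$ the minimum norm element $x^*$ of $\Omega_v$ satisfies
\[
\PP^M\{V_c(x^*)>\eps\}\le4^De^{-\eps\lfloor M/2\rfloor}.
\]

(ii) If the game is potential but not monotone, then Theorem~\ref{thm:pot} applies. However, for every $M$ there is a $g$ such that every selection rule $\Phi$ satisfies, for some $\PP$,
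\[
\PP^M\{V(\Phi(\theta_1,\ldots,\theta_M))\ge1/2\}\ge1/3.
\]

(iii) If the game is neither monotone nor potential, then for every $M$ and $\eta\in(0,1)$ there are $g$ and $\PP$ such that
\[
\PP^M\{V(x)\ge1-\eta\text{ for all }x\in\Omega\}\ge1-\eta.
\]
In (ii) and (iii), $\Theta$ is finite and each $g(\cdot,\theta)$ is infinitely differentiable and strongly convex on $\X$.
\end{thm}

The proof is given in Section~\ref{sec:class}. For an illustration, take two agents with $\X_i=[-1,1]$, $f_1=x_1x_2$ and $f_2=c\,x_1x_2$. The zero-sum game $c=-1$ falls under (i), and the common-interest game $c=1$ under (ii). Every other value of $c$ falls under (iii).

\begin{rem}[Validation]\label{rem:val}
Suppose that \eqref{eq:M} holds in a potential game and that $\Omega_v$ is finite. Draw $\lceil(3/\eps)\ln(|\Omega_v|/\beta)\rceil$ fresh scenarios and keep the element of $\Omega_v$ whose cost they exceed least often. By Chernoff's bounds at the level $2\eps$ and a union bound, it has $V_c\le4\eps$ with confidence $1-2\beta$. The fresh scenarios are only evaluated, so the size of the game to be solved remains \eqref{eq:M}. In case (iii), even full knowledge of $\PP$ does not help.
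\end{rem}

\section{Stationary points with a restricted coordinator}\label{sec:morse}
Let $h_1,\ldots,h_K$ be continuously differentiable near $\X$, and write $[K]=\{1,\ldots,K\}$.

\begin{defn}
A pair $(B,W)$ of disjoint subsets of $[K]$, with $B\ne\emptyset$, is \emph{stationary} if there are $x\in\X$ and $\gamma\in\R$ such that $h_k(x)=\gamma$ for $k\in B$, $h_k(x)\le\gamma$ for $k\notin W$, and
\[
0\in\conv\{\nabla h_k(x):k\in B\}+\NC(x).
\]
\end{defn}

A \emph{complex} on a finite set is a nonempty family of subsets, called faces, that is closed under taking subsets. An index $k$ is \emph{blocked} at a face $\sigma$ if $\sigma\cup\{k\}$ is not a face. Homology has real coefficients. Reduced homology is denoted by $\tilde H$, so $\tilde H_{-1}\ne0$ exactly for the complex $\{\emptyset\}$.

\subsection{A min-max principle}
The next lemma finds a stationary point whose multipliers are supported on a face of a prescribed complex. It is the only step that needs a potential.

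\begin{lem}\label{lem:morse}
Let $\cL\ne\{\emptyset\}$ be a complex on $[K]$. There are a stationary pair $(B,W)$ with $B\in\cL$ and an integer $j$ with $-1\le j\le d-|B|$ such that
\begin{equation}\label{eq:link}
\cA=\{\sigma\subseteq W:B\cup\sigma\in\cL\}
\end{equation}
satisfies $\tilde H_j(\cA)\ne0$. In particular, $|B|\le D$.
\end{lem}
\begin{proof}
\emph{Part 1: Generic unconstrained functions.}
Assume first that the $h_k$ are smooth on $\R^d$ and tend to infinity with $\|x\|$, and replace $\X$ by $\R^d$. Let $\Delta_\cL$ be the set of probability vectors on $[K]$ whose support lies in $\cL$. Define
\[
Z=\R^d\times\Delta_\cL,\qquad\hat h(x,y)=\textstyle\sum_ky_kh_k(x).
\]
The polyhedral set $Z$ is Whitney stratified by the support $B$ of $y$, and $\hat h$ is proper and bounded below on it. A point $(x,y)$ is critical on its stratum if and only if $\sum_ky_k\nabla h_k(x)=0$ and the $h_k(x)$, $k\in B$, have a common value $\gamma$. Assume that
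\begin{itemize}
\item[(a)] each critical point is nondegenerate on its stratum;
\item[(b)] at each of them, $h_k(x)\ne\gamma$ for all $k\notin B$;
\item[(c)] distinct critical points have distinct values.
\end{itemize}
Thus $\hat h$ is a stratified Morse function. By (b), a limit of critical points of one stratum stays in that stratum. By (a), a compact set then contains finitely many critical points.

We use the two main theorems of stratified Morse theory \cite[Part~I, Ch.~3]{GM}, stated for $Z_c=\{\hat h\ge c\}$. The relative homology of these sets across an interval of regular values is zero. Across a critical value, it is the homology of the product of the tangential and normal Morse data. The tangential data are a $\lambda$-ball and its boundary, where $\lambda$ is the number of positive eigenvalues of the Hessian on the stratum. The normal data are, up to homotopy, the cone over the upper half-link and its base. Here the upper half-link is the part of a small normal slice on which $\hat h$ takes a given value just above $\gamma$.

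At a critical point put $W=\{k:h_k(x)>\gamma\}$. A normal slice is obtained by fixing $x$, moving small weights $w_k\ge0$ to indices outside $B$, and rescaling $y$, subject to $B\cup\operatorname{supp}w\in\cL$. On it,
\[
\hat h=\gamma+\textstyle\sum_{k\notin B}w_k(h_k(x)-\gamma).
\]
Shrinking the weights with negative coefficients to zero and rescaling retracts the upper half-link onto a copy of $\cA$. The relative homology in degree $d$ across $\gamma$ is therefore $\tilde H_{d-\lambda-1}(\cA)$.

Since $\hat h$ is linear in $y$, the Hessian form vanishes on a subspace of dimension $|B|-1$. It is nondegenerate, so $\lambda\ge|B|-1$.

Fix a regular value $c>\max_kh_k(0)$, a vertex $k$ of $\cL$, and a ball $Q$ centered at the origin with $h_k\ge c$ on $\partial Q$. Inclusion at the vertex $k$ and projection on $x$ give maps
\[
(Q,\partial Q)\to(Z,Z_c)\to(\R^d,\R^d\setminus\{0\}).
\]
Their composition is nonzero on $H_d$, so $H_d(Z,Z_c)\ne0$. By the exact sequence of a triple, one of the finitely many critical values below $c$ has nonzero relative homology in degree $d$. The claim follows with $j=d-\lambda-1\le d-|B|$.

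\emph{Part 2: Genericity.}
Replacing each $h_k$ by $h_k+\zeta^\top x+\mu_k$ adds $\zeta^\top x+\mu^\top y$ to $\hat h$. We claim that (a)--(c) then hold for almost all $(\zeta,\mu)$. For (a) this is Sard's theorem. For (b), the countably many critical points of stratum $B$ do not depend on $\mu_k$, $k\notin B$, and Fubini's theorem applies. For (c), the nondegenerate critical points form countably many smooth branches in $(\zeta,\mu)$. Along a branch the critical value has gradient $(x,y)$, so the values at two distinct points agree only on a null set.

\emph{Part 3: General case.}
Extend the $h_k$ from a neighborhood of $\X$ to compactly supported $C^1$ functions. For $\nu\in\mathbb N$, mollify each of them, and also the penalty $\nu\dist(x,\X)^2$, with uniform error at most $1/\nu$ in values and gradients. Add the smoothed penalty to each smoothed $h_k$, and perturb as in Part~2 with $\|(\zeta,\mu)\|\le1/\nu$. Part~1 gives $B,W,j$ and a critical point $(x^\nu,y^\nu)$ with
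\[
\textstyle\sum_ky^\nu_k\nabla h_k(x^\nu)+2\nu\big(x^\nu-\operatorname{proj}_\X x^\nu\big)\to0 .
\]
The first term is bounded, so $\dist(x^\nu,\X)\to0$. Along a subsequence, $B,W,j$ are constant and $(x^\nu,y^\nu)\to(x,y)$ with $x\in\X$. The second term lies in $\NC(\operatorname{proj}_\X x^\nu)$, and $\NC$ has a closed graph, so $-\sum_ky_k\nabla h_k(x)\in\NC(x)$. The penalty cancels when two functions are compared, so the required equalities and inequalities pass to the limit. Hence $(B,W)$ is stationary.
\end{proof}

\subsection{Complexes with few blocked indices}
The following lemma converts nonzero homology into a bound on $|W|$.

\begin{lem}\label{lem:cone}
Let $\cA$ be a complex on $W$ with $\tilde H_j(\cA)\ne0$. If at most $\ell$ indices are blocked at each face of cardinality $j+1$, then $|W|\le(j+2)\ell$.
\end{lem}
\begin{proof}
Take a nonzero class and a cycle $c$ of least $1$-norm in it. For $k\in W$, the cone $k*c$ is a chain of the full simplex on $W$ with boundary $c$; faces containing $k$ contribute zero to it. Write $k*c=a_k+b_k$, with $a_k$ supported in $\cA$ and $b_k$ outside it. Then $\partial b_k=c-\partial a_k$ is a cycle of $\cA$ homologous to $c$. Hence $\|c\|_1\le\|\partial b_k\|_1\le(j+2)\|b_k\|_1$. Each face contributes to at most $\ell$ of the $b_k$, so $\sum_k\|b_k\|_1\le\ell\|c\|_1$. Summing over $k$ proves the claim.
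\end{proof}

\section{Proof of the \emph{a priori} certificate}\label{sec:pot}
We first work with a finite population $h_1,\ldots,h_K$. Call $S\subseteq[K]$ \emph{good} if there is a stationary pair $(B,W)$ with
\[
B\subseteq S,\quad W\cap S=\emptyset,\quad|B|\le D,\quad|W|\le\eps K,
\]
and \emph{bad} otherwise. If $S$ is good, then $\max_{k\in S}h_k$ has a stationary point at which at most $\eps K$ of the functions exceed it. Fix one such $B=B(S)$ for each good $S$. Then
\begin{equation}\label{eq:core}
B(S)\subseteq S'\subseteq S\ \Longrightarrow\ S'\text{ is good}.
\end{equation}
We say that the interval $[S,T]$ is bad if every $S'$ with $S\subseteq S'\subseteq T$ is bad.

\subsection{Bad intervals are rare}
\begin{lem}\label{lem:int}
Let $a\ge D$ be an integer and let $S\subseteq[K]$ satisfy $|S|\le K-2a$. If $\sigma$ is a uniformly random $2a$-subset of $[K]\setminus S$, then $[S,S\cup\sigma]$ is bad with probability at most
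\[
\pi:=4^De^{-\eps a/D}.
\]
\end{lem}
\begin{proof}
We may assume that $S$ is bad. The sets $\sigma\subseteq[K]\setminus S$ for which $[S,S\cup\sigma]$ is bad then form a complex $\cK$ on $[K]\setminus S$. Put $\ell=\eps K/D$. We claim that every subcomplex $\cK'$ of $\cK$ has a face of cardinality at most $D$ at which more than $\ell$ indices are blocked.

Suppose not, and let $\cL=\{\sigma\subseteq[K]:\sigma\setminus S\in\cK'\}$. At most $\ell$ indices are blocked at each face of $\cL$ of cardinality at most $D$. As $\ell<K$, we have $\cL\ne\{\emptyset\}$. Take $B,W,j$ from Lemma~\ref{lem:morse}. An element of $W\cap S$ would make \eqref{eq:link} a cone, which has no reduced homology. Hence $W\cap S=\emptyset$. Since $|B|+j+1\le D$, Lemma~\ref{lem:cone} gives $|W|\le(j+2)\ell\le\eps K$. Thus $S\cup B$ is good, contradicting $B\setminus S\in\cK$.

By the claim we can exhaust $\cK$ in steps. Each step picks such a face $\tau$ of the current complex and deletes all faces containing it. Let $K'=K-|S|$ and $a\le m<2a$. In one step, each deleted face of cardinality $m+1$ contains at least $m+1-D$ deleted faces of cardinality $m$. Each of the latter lies in at most $K'-m-\ell\le(1-\eps/D)(K'-m)$ of the former, since the indices blocked at $\tau$ neither belong to it nor can be added to it.

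Let $\pi_m$ be the fraction of the $m$-subsets of $[K]\setminus S$ that lie in $\cK$. Double counting and summing over the steps gives
\[
\pi_{m+1}\le\frac{m+1}{m+1-D}\Big(1-\frac\eps D\Big)\pi_m .
\]
Multiply these inequalities and use
\begin{equation}\label{eq:binom}
\binom{2a}{D}\Big/\binom aD=\prod_{i=0}^{D-1}\frac{2a-i}{a-i}\le\binom{2D}D\le4^D
\end{equation}
to obtain $\pi_{2a}\le\pi$.
\end{proof}

\subsection{Bad samples are rare}
Adding a scenario can destroy an equilibrium, so Lemma~\ref{lem:int} does not directly control a sample of given size. We bridge this gap using \eqref{eq:core}.

\begin{prop}\label{prop:fin}
If \eqref{eq:M} holds and $K\ge2M$, a uniformly random $M$-subset of $[K]$ is bad with probability at most $\beta$.
\end{prop}
\begin{proof}
Let $a=\lfloor M/(30DR)\rfloor$. By \eqref{eq:M},
\begin{equation}\label{eq:a}
a\ge\frac M{60DR}\ge\frac D\eps\big(2D+R\ln(330DR)\big)\ge\max\{D,R\}.
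\end{equation}
Order $[K]$ at random. For $0\le k\le R$ let $U_k$ be the set of the first $M+R+5ak\le2M$ indices. For $|T|\ge M$, let $p(T)$ be the fraction of the $M$-subsets of $T$ that are bad, and set
\[
A_k=\max\{p(U_k\setminus Y):Y\subseteq U_k,\ |Y|\le R-k\}.
\]
The probability to be bounded is $\E A_R$.

Fix $k\ge1$ and condition on $U_k$. Let $Y=Y(U_k)$ attain the maximum, and put $T=U_k\setminus Y$ and $T'=U_{k-1}\setminus Y$. Given its size, $T'$ is a uniformly random subset of $T$. Moreover
\[
M<|T'|\le M+5aR,\qquad4a\le|T\setminus T'|\le5a.
\]
In particular $A_k=\E[p(T')\mid U_k]$. Let $\rho_k$ be the probability, given $U_k$, that $[T\setminus\sigma,T]$ is bad for a uniformly random $4a$-subset $\sigma$ of $T$. Note that this probability cannot increase if the size of $\sigma$ is increased.

\emph{Step 1: Contraction when $T'$ is good.}
We always have $p(T')\le A_{k-1}$. If $T'$ is good, then by \eqref{eq:core} each of its bad subsets misses an element of $B(T')$. In that case
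\[
p(T')\le\frac{|T'|-M}{|T'|}\sum_{b\in B(T')}p(T'\setminus\{b\})\le\frac{A_{k-1}}6,
\]
because $|Y\cup\{b\}|\le R-k+1$ and $5aRD/M\le1/6$.

\emph{Step 2: The probability that $T'$ is bad.}
The interval $[T',T]$ is bad with conditional probability at most $\rho_k$. Suppose that $T'$ is bad but the interval is not, and let $T''$ be a minimal good set in it. By \eqref{eq:core}, $T''=T'\cup B(T'')$. So $T'$ arises from a good subset $T''$ of $T$ by deleting $j\ge1$ elements of $B(T'')$. Among the subsets of $T$ of size $t=|T'|$, the fraction arising in this way is at most
\[
\sum_{j=1}^D\binom Dj\frac{\binom{|T|}{t+j}}{\binom{|T|}t}\le\Big(1+\frac{5a}M\Big)^D-1\le e^{1/6}-1 .
\]
Hence $T'$ is bad with conditional probability at most $\rho_k+e^{1/6}-1$.

\emph{Step 3: The mean of $\rho_k$.}
Draw disjoint $2a$-subsets $\sigma_1,\sigma_2$ of $U_k$ uniformly, and let $S=U_k\setminus(\sigma_1\cup\sigma_2)$. Since $|Y|\le R-1\le a$, the event $Y\subseteq\sigma_2$ has conditional probability at least $(a/2M)^{R-1}$. Given this event, $T\setminus S$ is a uniformly random subset of $T$ of size $4a-|Y|$. So $[S,T]$, which contains $[S,S\cup\sigma_1]$, is bad with probability at least $\rho_k$.

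Now remove the conditioning on $U_k$. Given $S$ alone, $\sigma_1$ is uniform in $[K]\setminus S$. Lemma~\ref{lem:int} therefore yields
\[
\E\rho_k\le(2M/a)^{R-1}\pi .
\]

\emph{Step 4: Recursion.}
Let $\chi=1$ if $T'$ is bad and $\chi=1/6$ otherwise. Since $1/6+e^{1/6}-1<e^{-1}$, Step~2 gives $\E[\chi\mid U_k]\le e^{-1}+\rho_k$. Put $\xi_k=\max\{A_k-e^{-k},0\}$, so that $\xi_0=0$. By Step~1,
\[
p(T')\le\chi A_{k-1}\le e^{1-k}\chi+\xi_{k-1}.
\]
Thus $A_k\le e^{-k}+e^{1-k}\rho_k+\E[\xi_{k-1}\mid U_k]$, and so $\E\xi_k\le\E\xi_{k-1}+e^{1-k}\E\rho_k$. Summing over $k$ and using Step~3,
\[
\E A_R\le e^{-R}+(2M/a)^R\pi .
\]
By \eqref{eq:a}, $2M/a\le120DR$ and $\pi\le(330DR)^{-R}$. As $120/330<e^{-1}$, we conclude that $\E A_R\le2e^{-R}\le\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pot}}
Extend the multisample to an infinite independent sequence and put $h_k=\varphi+g(\cdot,\theta_k)$. By exchangeability and Proposition~\ref{prop:fin}, for each $K\ge2M$ the set $[M]$ is good for $h_1,\ldots,h_K$ with probability at least $1-\beta$. With probability at least $1-\beta$ it is therefore good for infinitely many $K$. For each such $K$ there is $x^K\in\Omega_v$ whose sampled worst-case cost is exceeded by at most $\eps K$ of the first $K$ scenarios. Let $x\in\Omega_v$ be a cluster point.

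For a closed ball $Q$ with rational center and radius, let
\[
E_Q=\{\theta:g(x',\theta)>\textstyle\max_{m\le M}g(x',\theta_m)\ \ \forall x'\in Q\cap\X\}.
\]
Almost surely, the empirical frequencies of these countably many sets all converge to their probabilities. Hence $\PP(E_Q)\le\eps$ whenever $x$ is interior to $Q$. Let such balls shrink to $x$. By continuity, each $\theta$ counted in $V_c(x)$ eventually belongs to $E_Q$. Fatou's lemma gives $V_c(x)\le\eps$, which proves (i).

Statement (ii) is void unless $a=\lfloor M/2\rfloor\ge D$. In that case, Lemma~\ref{lem:int} with $S=\emptyset$ and \eqref{eq:core} show that, with probability at least $1-\pi$, some subset of $[M]$ of size at most $D$ is good. With at least the same probability, a single such subset is good for infinitely many $K$. The preceding argument applies to it. \hfill$\blacksquare$

\section{Proof of the classification}\label{sec:class}

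\subsection{Proof of Theorem~\ref{thm:class}(i)}
The bound is void unless $M\ge2D$. Replace $F(x)$ by $F(x)+x/\nu$. The inclusion \eqref{eq:VI} becomes strongly monotone, so it has a unique solution for each set of scenarios. Let $x^\nu$ be the solution for the whole sample. By Carath\'eodory's theorem, at most $D$ maximizing scenarios are needed in \eqref{eq:VI}. Any subsample containing them has the same solution and the same worst-case cost.

By \eqref{eq:binom}, a random subsample of size $\lceil M/2\rceil$ contains them with probability at least $4^{-D}$. If it does and $V_c(x^\nu)>\eps$, then its solution has risk above $\eps$ and yet none of the other $\lfloor M/2\rfloor$ scenarios exceeds its cost. Therefore
\[
\PP^M\{V_c(x^\nu)>\eps\}\le4^D(1-\eps)^{\lfloor M/2\rfloor}.
\]
The operator in \eqref{eq:VI} is maximal monotone, so the Tikhonov solutions $x^\nu$ converge to its minimum norm zero $x^*$ \cite[Ch.~23]{BC}. Lower semicontinuity of $V_c$ and Fatou's lemma complete the proof. \hfill$\blacksquare$

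\subsection{Two families of scenarios on an interval}
Let $\Theta_L=\{-1,0,1\}^L$. We attach to each $\theta\in\Theta_L$ a height $v_\theta$ and a direction $s_\theta$, both real functions on $[-1,1]$, with $s_\theta(\pm1)=\pm1$.

A point $t$ is \emph{unbalanced} for a nonempty $S\subseteq\Theta_L$ if the maximizers of $v_\theta(t)$ over $S$ all have $s_\theta(t)=1$, or all have $s_\theta(t)=-1$. Otherwise it is \emph{balanced}. Balanced points will model equilibria.

Both families are defined by recursion on $L$. We write $\theta=(\xi,\theta')$ with $\theta'\in\Theta_{L-1}$, and $S'=\{\theta':\theta\in S\}$. We call $S$ \emph{conflict-free} if no coordinate takes both values $1$ and $-1$ on $S$. Under the distribution $\PP_q$ the coordinates are independent and equal $1$ and $-1$ with probability $q$ each.

\subsubsection{The folded family}
Here $v_\theta$ and $s_\theta$ are smooth, $0\le v_\theta\le L$, and $(v_\theta,s_\theta)=(0,\pm1)$ near $\pm1$. For $L=0$ take any such pair. For $L\ge1$ split $[-1,1]$ into consecutive intervals
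\[
C_0,\ I_1,\ C_1,\ I_2,\ C_2,\ I_3,\ C_3 .
\]
If $\xi=0$, place a reparametrized copy of $(v_{\theta'},s_{\theta'})$ on each $I_j$, traversed backwards on $I_2$. On $C_0,\ldots,C_3$ set $v_\theta=0$ and $s_\theta=-1,1,-1,1$, respectively.

If $\xi=-1$, modify this pair to the left of $I_3$. There, set $s_\theta=-1$ and let $v_\theta$ be a smooth bump equal to $L$ on $I_1\cup C_1\cup I_2$. If $\xi=1$, modify it instead to the right of $I_1$, with $s_\theta=1$ and a bump equal to $L$ on $I_2\cup C_2\cup I_3$.

\begin{lem}\label{lem:fold}
If $S$ is conflict-free and $t$ is balanced for $S$, then
$\PP_q\{\theta:t\text{ is balanced for }S\cup\{\theta\}\}\le(1-q)^L$.
\end{lem}
\begin{proof}
We use induction, the case $L=0$ being trivial. Suppose that no member of $S$ has $\xi=1$; the case where none has $\xi=-1$ is symmetric. On each of $C_0$, $C_2$ and $C_3$ all members have the same direction $\pm1$. If all have $\xi=0$, this also holds on $C_1$. Otherwise the maximizers on $I_1\cup C_1\cup I_2$ all have direction $-1$.

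So $t$ lies in an interval $I_j$ on which every member of $S$ is a copy. It corresponds to a point $t'$ that is balanced for $S'$. With probability at least $q$, the first coordinate of a new $\theta$ puts a bump over $I_j$. Then $\theta$ is the only maximizer, and $t$ is unbalanced. Otherwise $t$ stays balanced exactly when $t'$ is balanced for $S'\cup\{\theta'\}$. The claim follows by independence.
\end{proof}

\subsubsection{The double-well family}
Here $v_\theta$ is smooth, $v_\theta\le1$, $v_\theta(t)=|t|$ near $\pm1$, and $s_\theta$ is the sign of the derivative of $v_\theta$. For $L=0$ take any such function. For $L\ge1$ let $H_1=[\frac14,\frac34]$ and $H_{-1}=-H_1$.

If $\xi=0$, set $v_\theta(t)=\frac12+\frac14v_{\theta'}(4t\mp2)$ on $H_{\pm1}$, and $v_\theta(t)=|t|$ for $|t|\ge\frac34$. On $[-\frac14,\frac14]$ use a fixed smooth cap. It equals $1-|t|$ near the endpoints, is at most $\frac78$, and has a maximum at $0$ as its only critical point.

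If $\xi=1$, replace this function on $[-1,\frac14]$ by a fixed smooth function with negative derivative, which agrees with it near both endpoints and exceeds $\frac78$ on $[-1,0]$. If $\xi=-1$, use the mirror image of this replacement on $[-\frac14,1]$.

The construction gives the following, for $b=\pm1$.
\begin{itemize}
\item[(P1)] If all members of $S$ have $\xi\in\{0,b\}$, they are all copies on $H_b$, so the balanced points there correspond to those of $S'$. If in addition some member has $\xi=b$, there are no other balanced points.
\item[(P2)] If all members have $\xi=0$, the balanced points lie in $H_{-1}\cup\{0\}\cup H_1$. Adding a scenario with $\xi=b$ unbalances $H_{-b}\cup\{0\}$, where it is the only maximizer.
\end{itemize}

\subsection{Realization in a given game}
\begin{lem}\label{lem:real}
In the setting of Theorem~\ref{thm:class}, suppose that the game is not monotone. Take the double-well family if it is potential, and the folded family if not. There is a smooth $g$ on $\R^d\times\Theta_L$, strongly convex in $x$ on $\X$, with the following property. For each $x\in\X$, some point $t(x)\in[-1,1]$ is balanced for every scenario set $S$ for which $x$ is a NE.
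\end{lem}
\begin{proof}
\emph{Part 1: Coordinates.}
The symmetric part of the Jacobian of $F$ has a negative eigenvalue on a nonempty open subset of $\X$. If the game is not potential, the Jacobian is not symmetric at some point of this subset. Otherwise it would be symmetric on $\mathcal O$ by analyticity, and $F$ would be a gradient. Move the origin to such a point, or to any point of the subset in the potential case, and let $J$ be the Jacobian there.

Choose a unit vector $u$ with $u^\top Ju<0$. This condition is open, so in the non-potential case we can also ensure $\omega_0:=(J^\top-J)u\ne0$. Note that $\omega_0\perp u$.

Write $x=tu+z=(t,z)$ with $z\perp u$, and split $F=(F^t,F^z)$ accordingly. Cut $F$ off away from $\X$, so that it is smooth with compact support in $\R^d$. Let
\[
p(t)=F^z(t,0),\qquad\omega(t)=\nabla_zF^t(t,0)-p'(t),
\]
so that $\omega(0)=\omega_0$. Fix $\tau>0$ such that, for $|t|\le2\tau$, the point $(t,0)$ is interior to $\X$ and $\partial_tF^t(t,0)<0$. On this range $\omega=0$ in the potential case. In the other case we shrink $\tau$ so that $\omega(t)^\top\omega_0>0$.

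\emph{Part 2: A convex cost with a segment of equilibria.}
Let $r$ be smooth and nondecreasing, vanishing exactly on $[-\tau,\tau]$, with $r'\ge1+\sup|\partial_tF^t|$ for $|t|\ge2\tau$. Let $\alpha'(t)=r(t)-F^t(t,0)$. For some $c>0$ we have $\alpha''\ge c$ everywhere, and $tr(t)\ge ct^2$ for $|t|\ge2\tau$. Choose $\mu>0$ with $16\mu t^2\le1$ on $\X$, and define
\[
g_0(t,z)=\alpha(t)-p(t)^\top z+\tfrac\Lambda2(1+\mu t^2)\|z\|^2 .
\]
Below, $C$ denotes constants independent of $\Lambda$. For a direction $(a,b)$ we have $4\mu|ta\,z^\top b|\le\frac\mu2\|z\|^2a^2+\frac12\|b\|^2$ on $\X$. So the second derivative of $g_0$ in that direction is at least
\[
\big(c-C\|z\|+\tfrac{\Lambda\mu}2\|z\|^2\big)a^2-C|a|\|b\|+\tfrac\Lambda2\|b\|^2 .
\]
For large $\Lambda$ the first coefficient is at least $c/2$, and $g_0$ is strongly convex on $\X$.

The mapping $G=F+\nabla g_0$ has components
\begin{align*}
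G^t&=r(t)+\big[F^t(t,z)-F^t(t,0)-p'(t)^\top z\big]+\Lambda\mu t\|z\|^2,\\
G^z&=\big[F^z(t,z)-F^z(t,0)\big]+\Lambda(1+\mu t^2)z,
\end{align*}
and both brackets are bounded by $C\|z\|$. We claim that, for large $\Lambda$, every solution $(t,z)$ of $0\in G+\NC$ lies on $\Gamma=[-\tau,\tau]\times\{0\}$. If $|t|>2\tau$, testing the VI with the origin gives
\[
0\ge ct^2-C|t|\|z\|+(\Lambda-C)\|z\|^2,
\]
which is impossible. If $|t|\le2\tau$, testing with $(t,0)$ gives $z=0$. The point is then interior, so $r(t)=0$.

Near $\Gamma$ we have
\begin{equation}\label{eq:exp}
\begin{aligned}
G^t&=r(t)+\omega(t)^\top z+O(\|z\|^2),\\
G^z&=A(t)z+O(\|z\|^2),
\end{aligned}
\end{equation}
where $A(t)=\partial_zF^z(t,0)+\Lambda(1+\mu t^2)I$. We fix $\Lambda$ so large that, in addition, $A(t)$ is invertible and, in the non-potential case, $\omega(t)^\top A(t)^{-1}\omega_0>0$ for $|t|\le\tau$.

\emph{Part 3: Adding the scenarios.}
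Rescale the family from $[-1,1]$ to $[-\tau,\tau]$. Extend it to $\R$ affinely beyond each endpoint. For small $\delta>0$ define
\[
g(x,\theta)=g_0(x)+\begin{cases}\delta v_\theta(t),&\text{potential case},\\ \delta^3v_\theta(t)-\delta^2s_\theta(t)\,\omega_0^\top z,&\text{otherwise}.\end{cases}
\]
These functions are strongly convex on $\X$. Fix $S$, and let $x^\delta=(t^\delta,z^\delta)$ be NE that converge along a sequence $\delta\to0$.

The agents' optimality conditions read $0\in G(x^\delta)+\zeta+\NC(x^\delta)$. Here block $i$ of $\zeta$ is block $i$ of a convex combination, which may depend on $i$, of the gradients of $g(\cdot,\theta)-g_0$ for the worst-case scenarios at $x^\delta$. As $\zeta\to0$, the limit is a point $(t^*,0)\in\Gamma$. So eventually $x^\delta$ is interior and $G(x^\delta)=-\zeta$.

Suppose that $t^*$ is unbalanced for $S$, with common direction $s$. We show that $s\,r(t^\delta)<0$ eventually.

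\emph{Case 1: Potential game.}
By \eqref{eq:exp}, $z^\delta=O(\delta)$ and $G^t=r(t^\delta)+O(\delta^2)$. The worst-case scenarios eventually maximize $v_\theta(t^*)$. Let $u_i$ be block $i$ of $u$. Then $u^\top\zeta=\delta\sum_i\lambda_i\|u_i\|^2$, where each $\lambda_i$ is a convex combination of their derivatives $v_\theta'(t^\delta)$. The numbers $s\lambda_i$ are positive and bounded away from zero, so $s\,r(t^\delta)<0$.

\emph{Case 2: Non-potential game.}
Now $\zeta=O(\delta^2)$, so $z^\delta=O(\delta^2)$ and
\[
g(x^\delta,\theta)-g_0(x^\delta)=\delta^3\big(v_\theta(t^*)+o(1)\big).
\]
The worst-case scenarios again maximize $v_\theta(t^*)$, so all the gradients entering $\zeta$ equal $-\delta^2(s\omega_0+o(1))$. Hence $G^t=o(\delta^2)$ and $G^z=\delta^2(s\omega_0+o(1))$. By \eqref{eq:exp},
\[
r(t^\delta)=-\delta^2\big(s\,\omega(t^*)^\top A(t^*)^{-1}\omega_0+o(1)\big),
\]
so $s\,r(t^\delta)<0$.

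In both cases it follows that $t^*=-s\tau$. There every scenario has direction $-s$, a contradiction. Thus $t^*$ is balanced for $S$.

Finally, suppose that the stated property fails for arbitrarily small $\delta$. Since $\Theta_L$ is finite, there are a fixed collection of sets $S$ with no common balanced point and a convergent sequence $x^\delta$ of NE for all of them. Its limit gives a common balanced point, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}(ii) and (iii)}
Take $g$ from Lemma~\ref{lem:real}, and let $S$ be the set of sampled scenarios. If $x\in\Omega$, then $t(x)$ is balanced for $S$. If $t(x)$ is unbalanced for $S\cup\{\theta\}$, then $x\notin\Omega^+$.

For (iii), let $\PP=\PP_q$ and $L=\lceil q^{-3/2}\rceil$. By a union bound, $S$ is conflict-free with probability at least $1-LM^2q^2$. In that case Lemma~\ref{lem:fold} gives $V(x)\ge1-(1-q)^L$ for all $x\in\Omega$. Both bounds tend to one as $q\to0$.

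For (ii), choose $L$ with $(1-2^{-M})^L\le1/3$, and draw $b$ uniformly from $\{-1,1\}^L$. Under $\PP^{(b)}$, let the coordinates be independent, the $j$th being $b_j$ or $0$ with equal probability. With probability at least $2/3$, some coordinate is zero in all $M$ scenarios. Let $j$ be the first one. Given the multisample, $b_j$ is still uniform.

Let $x$ be the NE returned by $\Phi$, and apply (P1) to the first $j-1$ coordinates. It places $t(x)$ in an interval on which every scenario in the support of $\PP^{(b)}$ is a copy of the function given by its remaining coordinates. By (P2), the corresponding point lies in $H_{-1}\cup\{0\}\cup H_1$. It is determined by the multisample, so it lies in $H_{-b_j}\cup\{0\}$ with conditional probability at least $1/2$. In that case every new scenario with $j$th coordinate $b_j$ unbalances it, and $V(x)\ge1/2$.

Thus $V(x)\ge1/2$ with probability at least $1/3$ on average over $b$, and hence for some $b$. \hfill$\blacksquare$

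\begin{rem}[Local minimizers]\label{rem:min}
Minimize $\max_{\theta\in S}v_\theta$ over $[-1,1]$ for the double-well family, with $\PP_q$ and $L$ as in the proof of (iii). If $S$ is conflict-free, (P1) and (P2) place each local minimizer in a well at every level, since the top of a cap is a strict maximum. The induction of Lemma~\ref{lem:fold} gives $V_c\ge1-(1-q)^L$ for all of them. The reliable point of Theorem~\ref{thm:pot} is therefore, in general, not a local minimizer.
\end{rem}

\section{Concluding remarks}\label{sec:concl}
For analytic deterministic costs and a common convex uncertain cost, an \emph{a priori} sample size guarantees a reliable equilibrium exactly when the game is monotone or potential. In the potential case no convexity of the worst-case potential is needed.

Two questions remain open. The first is whether \eqref{eq:M} can be reduced to the order $(d+\ln(1/\beta))/\eps$ of convex programs. The second is whether the reliable equilibrium can be reached, with the help of validation data, without enumerating $\Omega_v$ as in Remark~\ref{rem:val}.

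\end{document}
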